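# The Price of Strong Coverage under Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotators of structured data often supply only a few coordinates of each label. If the choice of coordinates may depend on the label, distribution-free confidence sets that cover the true label must be enormous. We determine what is possible when the coordinates are chosen at random. Suppose each of $n$ examples reveals $k$ of $d$ coordinates, and full supervision would give confidence sets of size $M$. We find the minimax log-size of valid confidence sets, up to logarithmic factors, as a function of all four parameters, and attain it with a polynomial-time algorithm. For large samples we prove a sharper upper bound, which identifies up to a constant factor the number of coordinates needed to keep the log-size of order $\log M$. For polynomial $M$, that number is of order $\sqrt d$.

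## 1 Introduction

Suppose a model predicts which of $d$ objects appear in an image, or how $d$ items should be matched. Given a fully labeled sample, conformal inference [20] turns the model into a confidence set mapping $\widehat C_n$ such that, for every distribution of the data,

$$
\mathbb P\big[Y_{n+1}\in\widehat C_n(X_{n+1})\big]\ge 1-\alpha. \tag{1}
$$

If the model is good, the set contains at most some moderate number $M$ of the exponentially many configurations. Each full label, however, requires $d$ answers from an annotator, who may be willing to give only $k\ll d$.

Cauchois, Gupta, Ali and Duchi [5] ask what can be guaranteed from such weak labels. They show that the *strong coverage* (1) is very costly when the labeling mechanism is arbitrary. With $k$ of $d$ binary coordinates revealed, their Corollary 1 forces an expected set size of at least $(1-\alpha)2^{d-k}$. They therefore develop *weak coverage*, under which the set need only contain some configuration that agrees with the revealed coordinates.

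Their negative result lets the questions depend on the answers. A practitioner who designs the annotation can prevent this by asking about $k$ random coordinates. The distribution of the label remains unidentified, and no full label is ever seen. How large must a strongly valid set then be?

We show that, up to powers of $\log d$, the answer is

$$
\log|\widehat C_n|\ \approx\ \min\left\{d,\ \ \log M+\frac{d\,(\log M)^2}{k\,\min\{k,\ \log M+\log n\}}\right\}. \tag{2}
$$

With a small sample, the price of weak supervision decays like $1/k$. Additional examples substitute for additional coordinates at a logarithmic rate, until the price reaches a floor that decays like $1/k^2$. Neither more data nor adaptively chosen questions can lower this floor.

Section 2 states the result precisely and develops the lower bound. Section 3 gives an efficient procedure attaining (2), built on the partial scores of [5]. Section 4 removes the logarithmic loss from the upper bound in large samples. Longer proofs are in the appendix.

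### 1.1 Related work

Conformal methods exist for multilabel outputs [6], candidate label sets [10], noisy labels [18] and partially verified labels [21]. Polo et al. [16] bound a model's performance under weak supervision by partial identification. We know of no earlier characterization of the size of strongly valid sets when each label is seen on a few random coordinates.

Our problem is closely tied to polynomial approximation on the Boolean cube. For a single candidate label, the scale $\sqrt d$ comes from approximate inclusion–exclusion [12] and bounded indistinguishability [4]. Estimating the mass of a string from erased samples is the subject of population recovery [7, 13, 17]. Section 3 combines that idea with the low-weight polynomials of Huang and Viola [9]. Kothari's optimal algorithm for oracle identification [11] gives low-degree approximations to the indicator of any set of size $M$, and so implies the endpoint of our large-sample upper bound at which no enlargement is needed.

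These results concern the mass of a *fixed* set. A confidence procedure may enlarge the set in any direction, so we must determine how widely a distribution can spread while imitating the marginals of a concentrated one. Entropy bounds for $k$-wise independence [8] address the case where the spread-out distribution is uniform. The general problem needs two new arguments: a multiscale construction for the lower bound, and a spectral growth argument for the upper bound.

The first uses an estimate related to the dilation bounds of Pednekar and Podder [15], and extracts multilinear terms with random complex multipliers as in [14]. The second starts from an operator of Belovs [3] and uses the matrix multiplicative weights analysis of [1, 19]. We also use a version of the min-entropy sampling lemma of Nisan and Zuckerman [22].

**Notation.** We fix $\alpha\in(0,1/4]$ and $\varepsilon\in(0,\alpha/2]$. Positive constants $c,C$ depend only on these and may change between lines. For a measure $P$, we write $P(g)=\int g\,dP$. The restriction of $y$ to the coordinates $B$ is $y_B$, and $S_B=\{y_B:y\in S\}$. Hamming distance is $\operatorname{dist}$. Define

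$$
H(\rho)=\rho\log(ed/\rho)\quad(0\le\rho\le d),\qquad H(\rho)=d\quad(\rho\ge d).
$$

At most $e^{H(\rho)}$ subsets of $[d]$ have size at most $\rho$. The function $H$ is nondecreasing and concave, so it is subadditive and $H(\lambda\rho)\le\lambda H(\rho)$ for $\lambda\ge1$.

## 2 Strong coverage with randomly queried labels

### 2.1 The minimax size of a confidence set

Let $(X_i,Y_i)$ be i.i.d. from an arbitrary distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,1\}^d$ unless stated otherwise. For $i\le n$ we observe $X_i$, a uniform $k$-subset $I_i\subset[d]$ independent of everything else, and $(Y_i)_{I_i}$. A model trained on separate data supplies a list $S(x)$ of at most $M$ labels, such as its $M$ best configurations.

**Definition 1.** A procedure receives $S$ and the weak sample and returns a possibly randomized mapping $\widehat C_n$. It is *valid* if (1) holds for every $S$ and $P$. It *attains size $N$* if

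$$
P(Y\in S(X))\ge1-\alpha+\varepsilon\quad\text{implies}\quad \mathbb P\big[|\widehat C_n(X_{n+1})|\le N\big]\ge\tfrac12 .
$$

The *minimax log-size* $\mathsf L$ is the least $\log N$ attained by a valid procedure.

Validity is thus required even if the model is useless, while small sets are required only if it is good. With full labels and moderate $n$, size $M$ is attainable. Taking $Y$ uniform on a list of size $M$ gives $\frac12(1-N/M)\le\alpha$, so in every case

$$
\mathsf L\ge\log(M/2). \tag{3}
$$

It is convenient to measure a set by the radius of a Hamming ball of comparable log-size. Define $\ell$ by $H(\ell)=\log M$, and set

$$
\kappa=k\min\{k,\ \ell+\log n\},\qquad R=\min\Big\{d,\ \ell+\frac{d\ell^2}{\kappa}\Big\}.
$$

Our main result says that weak supervision inflates the radius from $\ell$ to $R$.

**Theorem 1.** *Let $1\le k\le d$, $ed\le M\le2^d$ and $n\ge(64/\varepsilon)^4$. Then*

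$$
\frac{c\,H(R)}{\min\{\ell^2,\ \log^3(eR/\ell)\}}\ \le\ \mathsf L\ \le\ C\,H(R)\log^2\frac{ed}{\ell}.
$$

*If also $n\ge64(2d)^k/\varepsilon^2$, then $\kappa=k^2$ and*

$$
\mathsf L\le C\,H(R).
$$

*The lower bound holds even if the procedure chooses the $k$ coordinates of each example adaptively, using all previous answers.*

The condition $M\ge ed$ just says that $\ell\ge1$. Since $\log M/\log(ed)\le\ell\le\log M$, the theorem implies (2). The loss in its lower bound is controlled by the inflation $R/\ell$ alone, which gives several conclusions without logarithmic slack.

**Corollary 1.** *Under the large-sample conditions of Theorem 1, the following hold.*

1. *If $k\le\ell$, then $\mathsf L\ge(d-1)\log2$. If $k/\ell\to\infty$, then $\mathsf L=o(d)$.*
2. *If $\log M=o(d)$, then $\mathsf L=O(\log M)$ if and only if $k=\Omega(\sqrt{d\ell})$.*
3. *If $M\le d^A$, then, with constants also depending on $A$,*
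$$
\mathsf L\asymp\log d+\frac{d\log(ek)}{k^2}.
$$

*Proof.* For $k\le\ell$, the bound (4) below gives a $k$-wise uniform distribution supported on at most $M$ labels. It generates the same data as the uniform distribution on $\mathcal Y$, so the argument for (3) gives $N\ge2^{d-1}$. If $k/\ell\to\infty$, then $R=o(d)$.

For part 2, put $w=R/\ell$. We have $w/\log(ew)\le H(R)/H(\ell)\le w$, so Theorem 1 shows that $\mathsf L/\log M$ is bounded exactly when $w$ is. In part 3, $\ell$ is bounded, and $H(R)\asymp H(1)+H(d/k^2)$. ∎

**An aside: larger alphabets and matchings.** The law (2) extends to other structured outputs.

**Corollary 2.** *Let $\mathcal Y=[q]^d$ with $q\ge2$, or let $\mathcal Y$ be the permutations of $[d]$ with $q=d$, so that each example reveals $k$ random edges of a matching. If $ed\le M\le2^{\lfloor d/2\rfloor}$ and $n\ge(64/\varepsilon)^4$, then $\mathsf L$ is given by (2) up to powers of $\log(dq)$.*

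*Proof.* Theorem 2 below applies to any $\mathcal Y\subset[q]^d$ and attains size $\min\{q^d,M(dq)^r\}$. For the lower bound, embed $\{0,1\}^{\lfloor d/2\rfloor}$ in $\mathcal Y$, using disjoint transpositions for permutations. Each query then reveals at most one bit, and the lower bound of Theorem 1 applies, since its proof allows any $k\ge1$. ∎

### 2.2 A lower bound via hidden shifts

We seek two distributions that generate almost the same weak data, one concentrated on $M$ labels and the other spread over far more.

Let $\mathcal T$ be the convex hull of the functions on $\{0,1\}^d$ computed by decision trees of depth at most $k$ with leaf values in $[-1,1]$. Put

$$
\mathcal G=\{g\in n\mathcal T:\|g\|_\infty\le1\},\qquad \eta=\alpha/4.
$$

**Lemma 1.** *Let $P_0$ be supported on at most $M$ labels and let $Q_0$ be uniform on a set $\Omega$. If $|P_0(g)-Q_0(g)|\le\eta$ for all $g\in\mathcal G$, then $\mathsf L\ge\log(\eta|\Omega|)$, even with adaptive queries.*

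*Proof.* The set $\mathcal G$ is the intersection of two symmetric polytopes. Linear programming duality therefore gives signed measures with

$$
P_0-Q_0=\sigma+\tau,\qquad \|\sigma\|_1+n\max_{f\in\mathcal T}|\tau(f)|\le\eta .
$$

The measures $P_0+\sigma^-$ and $Q_0+\sigma^+$ differ by $\tau$. Their masses lie in $[1,1+\eta]$ and differ by at most $\eta/n$. Their normalizations $P,Q$ thus satisfy $|P(f)-Q(f)|\le2\eta/n$ on $\mathcal T$. The answers to any depth-$k$ tree have laws within $\eta/n$ in total variation. Coupling one example at a time, the full transcripts are within $\eta$.

Let $X$ be constant and $S$ the support of $P_0$. Then $P(S)\ge1-\eta\ge1-\alpha+\varepsilon$. If a procedure attains $N\le\eta|\Omega|$, then under $Q$ it returns a set of size at most $N$ with probability at least $\frac12-\eta$. Such a set has $Q$-mass at most $2\eta$. The miscoverage is at least $(\frac12-\eta)(1-2\eta)>\frac14$, so the procedure is not valid. ∎

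Our spread-out distribution lives on sparse labels. Let $a\ge2$ be a power of two, with $ma\le d$. Form $m$ disjoint blocks of coordinates, each indexed by the field $\mathbb F_a$. For $u\in\mathbb F_a^m$, let $y(u)$ have a one at position $u_b$ of each block $b$, and zeros elsewhere. Let $Q_0$ be the law of $y(U)$ for uniform $U$.

The next lemma, proved in Appendix A.1, says that after random shifts a test can use only a few groups of blocks at a time. The number $t$ of groups can be far smaller than $k$. Set $\gamma=\eta/26$ and $C_0=32e/\gamma$.

**Lemma 2.** *Let $1\le t\le\ell$ be an integer and suppose $a\ge C_0\kappa/t^2$. Partition the blocks into groups. Let $\xi\in\mathbb F_a^m$ be constant on each group, with independent uniform values. For every $g\in\mathcal G$, the function*

$$
u\mapsto\mathbb E\,g(y(u+\xi))
$$

*is uniformly within $\gamma^t$ of a sum of functions, each depending on $u$ through fewer than $t$ groups. For $t=1$, this sum is the constant $g(0)$.*

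Independent shifts of many groups would make the support of $P_0$ too large. We avoid this by using the shifts at each scale to hide the lack of independence at the next.

Call a random vector *$j$-wise uniform* if every $j$ of its entries are jointly uniform. For $1\le j\le m$, there is such a vector in $\mathbb F_a^m$ whose support has size at most

$$
V(m,j):=\sum_{i\le j}\binom mi(a-1)^i\le\Big(\frac{em(a-1)}{j}\Big)^j. \tag{4}
$$

This is the Gilbert–Varshamov construction. Take the least $D$ with $a^D>V(m-1,j-1)$, and greedily choose $m$ vectors in $\mathbb F_a^D$ of which every $j$ are linearly independent. Their inner products with a uniform vector are $j$-wise uniform, and $a^D\le aV(m-1,j-1)\le V(m,j)$.

**Proposition 1.** *Suppose the conditions on $a,t$ in Lemma 2 hold and $m=2^Jt$ with $J\ge1$. There is a distribution $P_0$ such that*

$$
\log|\operatorname{supp}P_0|\le(J+1)H(2t),\qquad \sup_{g\in\mathcal G}|P_0(g)-Q_0(g)|\le2J\gamma^t .
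$$

*Proof.* At level $0$, split the blocks into $t$ equal groups. Obtain each later level by halving every group, so that level $J$ consists of single blocks. For each level $i$, let $\xi^i$ assign a field element to each of its $2^it$ groups, and view $\xi^i$ as a vector in $\mathbb F_a^m$.

Take these vectors independent, with $\xi^0$ uniform and the others $2t$-wise uniform as in (4). Let $P_0$ be the law of $y(\xi^0+\dots+\xi^J)$. Because $ma\le d$, each level takes at most $e^{H(2t)}$ values.

Let $P_i$ be the law obtained by making levels $0,\dots,i$ fully uniform, so that $P_J=Q_0$. To compare $P_i$ with $P_{i+1}$, condition on all levels except $i$ and $i+1$, and apply Lemma 2 with $\xi=\xi^i$. Each term of the approximation involves fewer than $2t$ entries of $\xi^{i+1}$, so it has the same mean under both laws. Hence $|P_i(g)-P_{i+1}(g)|\le2\gamma^t$. Sum over $i$. ∎

Taking $t$ of order $\ell/\log(eR/\ell)$ gives the lower bound in Theorem 1. Appendix A.2 checks the parameters.

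## 3 Constructing strongly valid sets from partial scores

In this section $\mathcal Y$ is any subset of $[q]^d$ and $M\ge1$. Given a score $s(x,y)$, let

$$
C_\tau(x)=\{y\in S(x):s(x,y)\le\tau\}.
$$

For a uniform $t$-subset $B\subset[d]$, define

$$
F(\tau)=\mathbb P\big[Y_B\in C_\tau(X)_B\big].
$$

This is the weak coverage of [5] for an annotator who reveals $t$ coordinates. A label far from $Y$ is unlikely to agree with it on $B$, so weak coverage of $C_\tau$ gives strong coverage of a Hamming neighborhood of $C_\tau$. The radius shrinks as $t$ grows. We therefore estimate $F$ for some $t\ge k$, although only $k$ coordinates are observed.

Huang and Viola [9] prove the following, for an absolute constant $C_1$. If $b\ge1$ and $C_1\sqrt{tb}\le k\le t$, then the indicator of the all-ones point of $\{\pm1\}^t$ is uniformly within $e^{-b}$ of a polynomial of degree at most $k$ whose coefficients have absolute sum at most $\Lambda=e^{C_1tb/k}$.

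Symmetrize this polynomial to write it as $\sum_{j\le k}w_je_j$, where $e_j$ is the average of the degree-$j$ monomials and $\sum_j|w_j|\le\Lambda$. Each $e_j$ is estimated without bias by the same average within a uniform $k$-subset $I$. Applying this to the agreement pattern of two strings $z,z'$ of length $t$ gives weights $\omega:\{0,\dots,k\}\to[-\Lambda,\Lambda]$ with

$$
\big|\mathbb E_I\,\omega(\operatorname{dist}(z_I,z'_I))-\mathbf 1\{z=z'\}\big|\le e^{-b}. \tag{5}
$$

The left side depends only on $\operatorname{dist}(z,z')$, so a linear program with $O(t)$ variables and constraints finds such weights. Let $c_0>0$ be a sufficiently small absolute constant.

> **Algorithm 1: Extrapolate and enlarge**
>
> **Input:** the weak sample, list $S$, score $s$, level $\alpha$ and slack $\varepsilon$.
>
> 1. Set $b=\log(16M/\varepsilon)$ and $t=\min\big\{d,\ \max\{k,\lfloor c_0k\min\{k,\log n\}/b\rfloor\}\big\}$.
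> 2. Set $r=\lfloor db/t\rfloor$ if $t<d$, and $r=0$ if $t=d$.
> 3. If $t=k$, set $\omega(j)=\mathbf 1\{j=0\}$. Otherwise take $\omega$ from (5).
> 4. Extend each $I_i$ uniformly at random to a $t$-subset $B_i$, and define
> $$\widehat F(\tau)=\frac1n\sum_{i=1}^n\ \sum_{z\in C_\tau(X_i)_{B_i}}\omega\big(\operatorname{dist}(z_{I_i},(Y_i)_{I_i})\big).$$
> 5. Let $\widehat\tau$ be the least $\tau$ with $\widehat F(\tau)\ge1-\alpha+\varepsilon/2$.
>
> **Return:** $\widehat C_n(x)=\{y:\operatorname{dist}(y,C_{\widehat\tau}(x))\le r\}$, or $\mathcal Y$ if there is no such $\tau$.

Given the lists and their scores, the algorithm takes time polynomial in $n,M,d$. The $M$-best enumeration of [5] supplies these lists for matchings and rankings. Membership in the output can be tested in time $O(Md)$.

**Theorem 2.** *For $n\ge(64/\varepsilon)^4$, Algorithm 1 is valid and*

$$
r\le\frac{C\,d\,b^2}{k\min\{k,\ b+\log n\}}.
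$$

*Moreover, $r=0$ whenever $k\min\{k,\log n\}\ge db/c_0$. If $P(Y\in C_{\tau^\star}(X))\ge1-\alpha+\varepsilon$, then $\widehat\tau\le\tau^\star$ with probability at least $1-\exp(-\varepsilon^2\sqrt n/11)$.*

*Proof.* The claims about $r$ follow from the definition of $t$.

If $t>k$, then $tb\le c_0k^2$ and $b\le tb/k\le c_0\log n$. For small $c_0$, (5) therefore applies and $M\Lambda\le n^{1/4}$. Each example contributes to $\widehat F$ a sum of at most $M$ steps $A\,\mathbf 1\{\sigma\le\tau\}$, with $|A|\le\Lambda$. If $t=k$, it contributes at most one step, of height one.

Pad with zero steps, and consider the $j$th step of every example. Symmetrization, sorting by $\sigma$, and Doob's $L^2$ inequality bound the expected uniform deviation of their average by $4/\sqrt n$ times the height bound. In both cases,

$$
\mathbb E\sup_\tau|\widehat F(\tau)-\mathbb E\widehat F(\tau)|\le4n^{-1/4}\le\varepsilon/16 .
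$$

Given $(X_i,Y_i,B_i)$, the set $I_i$ is uniform in $B_i$, so the bias is at most $Me^{-b}=\varepsilon/16$. Thus $\Delta=\sup_\tau|\widehat F-F|$ satisfies $\mathbb E\Delta\le\varepsilon/8$.

A label at distance greater than $r$ from $Y$ agrees with $Y$ on $B$ with probability at most $e^{-b}$. A union bound over the list shows that, conditionally on the calibration, the coverage is at least

$$
F(\widehat\tau)-\varepsilon/16\ \ge\ 1-\alpha+\varepsilon/2-\Delta-\varepsilon/16 .
$$

The final bound also holds when the output is $\mathcal Y$. Taking expectations proves validity.

Finally, $\mathbb E\widehat F(\tau^\star)$ exceeds the target in step 5 by at least $7\varepsilon/16$. Each example contributes at most $n^{1/4}$ in absolute value, so Hoeffding's inequality gives the last claim. ∎

For binary labels, take a constant score. The attained log-size is at most $H(\ell)+H(r)$. Since $\ell\le b\le C\ell\log(ed/\ell)$, this proves the first upper bound in Theorem 1.

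In particular, no enlargement is needed once $k\ge C\sqrt{d\log M}$ and $n\ge M^{Cd/k}$. The exponential dependence on $d/k$ is unavoidable. When $\log M=o(d)$, the lower bound in Theorem 1 shows that $\mathsf L=O(\log M)$ requires $\ell+\log n=\Omega(d\ell/k)$.

## 4 Sharper confidence sets for large samples

Algorithm 1 needs $k$ of order at least $\log M$ before its radius is nontrivial. For polynomial $M$, Corollary 1 says that a constant number of coordinates already suffices to exclude almost all labels. This improvement comes from the following theorem, which transfers concentration between distributions with the same low-order marginals.

**Theorem 3.** *Let $P,Q$ be distributions on $\{0,1\}^d$ with the same marginals on every $k$ coordinates. Let $|S|\le M$, where $ed\le M\le2^d$, and let $\beta\in(0,1)$. There is a set $T$ such that*

$$
Q(T)\ge P(S)-\beta,\qquad \log|T|\le C_\beta\,H\Big(\ell+\frac{d\ell^2}{k^2}\Big).
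$$

The proof is in Appendix A.3. Its main step constructs a matrix of rank at most $M$ that almost commutes with every coordinate function. If $Q$ were too spread out, the spectral subspaces of this matrix would grow geometrically and exceed its rank. We first derive the remaining part of Theorem 1.

*Proof of the large-sample upper bound.* Here $\log n\ge k$, so $\kappa=k^2$. Put $\beta=\varepsilon/8$, and let $N_1$ be the bound on $|T|$ in Theorem 3. Fix a list $S$.

The pairs $(P,Q)$ with equal $k$-wise marginals form a polytope, as do the functions $w:\mathcal Y\to[0,1]$ with $\sum_yw(y)\le N_1$. By Theorem 3 and the minimax theorem, a single such $w$ satisfies $Q(w)-P(S)\ge-\beta$ for every pair. Dualizing the marginal constraints gives a polynomial $g$ of degree at most $k$ with

$$
\min_y\,(w-g)-\max_y\,(\mathbf 1_S-g)\ge-\beta .
$$

Add a constant to $g$ so that the minimum is zero, and put $T=\{w>\beta\}$. Then

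$$
\mathbf 1_S-\beta\le g\le\mathbf 1_T+\beta,\qquad |g|\le1,\qquad |T|\le N_1/\beta .
$$

Apply this to each list $S(x)$ to obtain $g_x$ and $T(x)$, and let $\mu=\mathbb Eg_X(Y)$. Write $g_x=\sum_{|J|\le k}\widehat g_x(J)\chi_J$ in the Fourier basis, and let $\pi_J=\mathbb P(J\subset I)\ge\binom dk^{-1}$. The statistic

$$
\sum_{J\subset I}\widehat g_X(J)\chi_J(Y)/\pi_J
$$

is observable and has mean $\mu$. By Cauchy–Schwarz and Parseval, its second moment is at most $2^k\binom dk\le(2d)^k$. Its sample average $\widehat\mu$ therefore has variance at most $\beta^2$.

Return $T(x)$ if $\widehat\mu\ge1-\alpha+\varepsilon/2$, and $\mathcal Y$ otherwise. The conditional coverage is at least $1-\alpha+\varepsilon/2-\beta-|\widehat\mu-\mu|$, whose expectation is at least $1-\alpha$. If $P(Y\in S(X))\ge1-\alpha+\varepsilon$, then $\mu$ exceeds the threshold by at least $3\beta$. Chebyshev's inequality shows that we then return $T(x)$ with probability at least $8/9$. ∎

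## 5 Discussion

Randomizing the questions put to annotators makes strong coverage attainable with informative sets, without assumptions on the distribution of $(X,Y)$. For polynomial-size lists, a fixed fraction of the coordinates and polynomially many examples recover the fully supervised size. With enough examples, order $\sqrt d$ coordinates are necessary and sufficient for sets of polynomial size.

Logarithmic gaps remain. In large samples our bounds differ by at most a factor of order $\log^3(eR/\ell)$, and for general $n$ the upper bound loses a further $\log^2(ed/\ell)$. The procedure of Section 4 is not computationally efficient. The bounds are worst-case over lists, and a particular model may allow smaller sets. Finally, the upper bounds need randomly chosen coordinates, so they do not apply to feedback that always reveals the top of a ranking.

## A Deferred proofs

### A.1 Proof of Lemma 2

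**Expansion by groups.** Set unused coordinates to zero and expand $g(y)=\sum_Ac_A\prod_{(b,p)\in A}y_{b,p}$, where $(b,p)$ denotes position $p$ of block $b$. Fix $u$. For each group $v$, let $n_v(A)$ be the number of distinct values $p-u_b$ among the pairs $(b,p)\in A$ with $b\in v$. The mean of the monomial $A$ at $y(u+\xi)$ is a product over groups. The factor for $v$ is $1$, $1/a$ or $0$, according as $n_v(A)$ is $0$, $1$ or larger.

Let $G_j(u)$ be the contribution to $\mathbb Eg(y(u+\xi))$ of the monomials that meet exactly $j$ groups. The sum $\sum_{j<t}G_j$ has the required form, and $G_0=g(0)$. It remains to bound the other terms.

For each group $v$, take independent Bernoulli$(\theta_v)$ bits $W_{v,p}$, $p\in\mathbb F_a$, and set $y_{b,p}=W_{v,p-u_b}$ for $b\in v$. Then

$$
\Psi(\theta):=\mathbb Eg(y)=\sum_Ac_A\prod_v\theta_v^{n_v(A)}
$$

is bounded in absolute value by one on the real unit cube. Let the $\zeta_v$ be independent points on the unit circle, with angular density $(1+\cos x)/(2\pi)$. Then $\mathbb E\zeta_v=1/2$ and $\mathbb E\zeta_v^j=0$ for $j\ge2$. Consequently, for complex $\lambda$,

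$$
\sum_j\lambda^jG_j(u)=\mathbb E\,\Psi(2\lambda\zeta/a). \tag{6}
$$

**Growth near zero.** Suppose $|\theta_v|\le\rho$ for all $v$. Write $\theta_v=\sin^2(\phi_v+i\psi_v)$ with $\phi_v,\psi_v$ real. Since $|\sin(\phi+i\psi)|\ge|\sinh\psi|$, we have $|\psi_v|\le\sqrt\rho$. The entire function

$$
f(z)=\Psi\big((\sin^2(\phi_v+z\psi_v))_v\big)
$$

satisfies $|f|\le1$ on the real line and $f(i)=\Psi(\theta)$.

A depth-$k$ tree in $y$ is a tree of depth at most $k$ in $W$, which we may take to have no repeated queries. Summing over its leaves and using $g\in n\mathcal T$ gives, for every complex $\theta'$,

$$
|\Psi(\theta')|\le n\max_v\big(|\theta'_v|+|1-\theta'_v|\big)^k .
$$

Now $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$. Thus $|f|\le n\cosh^k(2T\sqrt\rho)$ on the strip $0\le\operatorname{Im}z\le T$. For every $T\ge1$, the three-lines theorem yields

$$
\log|\Psi(\theta)|\le\frac{\log n+k\log\cosh(2T\sqrt\rho)}{T}. \tag{7}
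$$

**Conclusion.** Put $E=2e/\gamma$ and $\rho=2E/a$. The assumptions give

$$
\rho\le\frac{t^2}{8k\min\{k,\ t+\log n\}}.
$$

If the minimum is $k$, let $T\to\infty$ in (7) to obtain the bound $2k\sqrt\rho\le t$. Otherwise take $T=2(t+\log n)/t$ and use $\log\cosh x\le x^2/2$, which again gives the bound $t$.

Hence (6) is at most $e^t$ in absolute value on $|\lambda|=E$. Cauchy's estimate gives $|G_j(u)|\le e^tE^{-j}$, and so $\sum_{j\ge t}|G_j(u)|\le2(e/E)^t\le\gamma^t$. ∎

### A.2 Proof of the lower bound in Theorem 1

By (3), $\mathsf L\ge H(\ell)/2\ge1/2$. Given an integer $1\le t\le\ell$, let $a$ be the least power of two that is at least $\max\{2,C_0\kappa/t^2\}$. If $a\le d$, let $m$ be the largest power of two not exceeding $d/a$. Then

$$
c\min\{d,dt^2/\kappa\}\le m\le R,\qquad H(m)\le m\log(2ea)\le4m\log a .
$$

Whenever Lemma 1 applies to $Q_0$, it gives $\mathsf L\ge H(m)/4-\log(1/\eta)$. Together with $\mathsf L\ge1/2$, this implies

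$$
\mathsf L\ge cH(m). \tag{8}
$$

**The bound with denominator $\ell^2$.** Take $t=1$, and let each block be its own group. If $a\le d$, Lemma 2 shows that Lemma 1 applies with $P_0$ the point mass at zero. Then (8) gives $\mathsf L\ge cH(d/\kappa)$. If $a>d$, then $d/\kappa\le C$, and the same bound follows from (3). Therefore

$$
H(R)\le H(\ell)+\ell^2H(d/\kappa)\le C\ell^2\,\mathsf L .
$$

**The bound with denominator $\log^3(eR/\ell)$.** Put $w=R/\ell$ and $\lambda=\log(ew)$, so that $1\le\lambda\le\log(ed/\ell)$. For bounded $w$, use (3). For $\ell<512\lambda^{3/2}$, use the preceding bound. We may thus assume that $w$ exceeds a large constant and $\ell\ge512\lambda^{3/2}$.

Choose a power of two $t$ with

$$
\frac{\ell}{512\lambda}<t\le\frac{\ell}{256\lambda},
$$

so that $t^2\ge\lambda$. Since $w\ge2$, we have $\min\{d,d\ell^2/\kappa\}\ge R/2$, and hence $d/a\ge cR/\lambda^2$. For large $w$, it follows that $a\le d$ and $m\ge cR/\lambda^2\ge2t$.

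Write $m=2^Jt$. From $2^J\le512\lambda w$ we get $J+1\le13\lambda$. The error in Proposition 1 is therefore at most $26t^2\gamma^t\le\eta$. Its bound on the log-size of the support is

$$
(J+1)H(2t)\le\frac{13\ell}{128}\Big(\log\frac{ed}{\ell}+\log(256\lambda)\Big)
\le\frac{13(2+\log256)}{128}\,H(\ell)\le\log M .
$$

Lemma 1 applies, and (8) gives $\mathsf L\ge cH(R)/\lambda^3$. ∎

### A.3 Proof of Theorem 3

We treat small and large $k$ separately, beginning with a counting lemma.

#### A.3.1 Counting sign patterns

**Lemma 3.** *Let $B_1,\dots,B_d$ be symmetric $D\times D$ matrices of operator norm at most one, and let $\mu>0$. Consider the vectors $\sigma\in\{\pm1\}^d$ for which some unit vector $v$ satisfies $\sigma_i\langle v,B_iv\rangle\ge\mu$ at all but at most $r$ indices. Their number is at most*

$$
\exp\big\{H(r)+H(2\mu^{-2}\log D)\big\}.
$$

*Proof.* Start with $\Theta=0$ and visit the indices in order, predicting $\sigma_i$ by the sign of $\operatorname{tr}(B_ie^\Theta)$, with ties resolved as $+1$. After a mistake at a nonexceptional index, add $\mu\sigma_iB_i$ to $\Theta$.

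By the Golden–Thompson inequality and $e^{\mu x}\le\cosh\mu+x\sinh\mu$ on $[-1,1]$, an update multiplies $\operatorname{tr}e^\Theta$ by at most $\cosh\mu\le e^{\mu^2/2}$. After $j$ updates,

$$
e^{j\mu^2}\le e^{\langle v,\Theta v\rangle}\le\operatorname{tr}e^\Theta\le De^{j\mu^2/2},
$$

so $j\le2\mu^{-2}\log D$. The set of updates and the set of exceptional mistakes together determine $\sigma$. ∎

#### A.3.2 Growth of spectral subspaces

**Lemma 4.** *Under the assumptions of Theorem 3, there is a set $T$ with $Q(T)\ge P(S)-\beta$ and*

$$
\log|T|\le C_\beta H\big(\sqrt{d\ell}+d\ell^2/k^2\big).
$$

*Proof.* For $k=1$ take $T=\mathcal Y$. Otherwise put $k'=\lfloor k/2\rfloor$.

**An almost commuting operator.** This step follows Belovs [3]. Let $V_j\subset L^2(P)$ consist of the polynomials of degree at most $j$, and let $E_j$ project onto $V_j\ominus V_{j-1}$. Since the marginals agree, sending a polynomial to itself is a well-defined isometry $U:V_{k'}\to L^2(Q)$. Extend it by zero on $V_{k'}^\perp$, and set

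$$
D=\sum_{j<k'}(1-j/k')E_j,\qquad \Gamma=UD .
$$

Then $\|\Gamma\|\le1$ and $\Gamma^*1=1$.

Let $Z_i$ denote multiplication by $\sigma_i(y)=(-1)^{y_i}$ in either space. It is self-adjoint and maps $V_j$ into $V_{j+1}$. Hence $Z_i\Gamma-\Gamma Z_i=U[Z_i,D]$, where

$$
[Z_i,D]=\frac1{k'}\Big(\sum_{j<k'}E_{j+1}Z_iE_j-\sum_{j<k'}E_jZ_iE_{j+1}\Big).
$$

Each sum has norm at most one. Writing $\Pi_S$ for multiplication by $\mathbf 1_S$, the operator $A=\Gamma\Pi_S\Gamma^*$ on $L^2(Q)$ therefore satisfies

$$
0\preceq A\preceq \mathrm{Id},\qquad \operatorname{rank}A\le M,\qquad \|[A,Z_i]\|\le4/k'. \tag{9}
$$

**The set $T$.** Use the orthonormal basis $e_y=\mathbf 1_{\{y\}}/\sqrt{Q(y)}$, for $y\in\operatorname{supp}Q$. Put

$$
\theta=\frac{\beta^2}4,\qquad K=\Big(\frac{ed}{\ell}\Big)^{1/4},\qquad J=\lceil4\ell\rceil,\qquad \delta=\Big(\frac{8J}{k'\theta}\Big)^2,
$$

$$
N_0=\exp\big\{H(12d\delta)+H(24K\log(2M))\big\},\qquad T=\Big\{y:A_{yy}>\frac{\theta}{7N_0}\Big\}.
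$$

Since $\operatorname{tr}A\le M$, we have $|T|\le7MN_0/\theta$. This gives the required size, because $\delta\le C_\beta\ell^2/k^2$ and $K\log(2M)\le C\sqrt{d\ell}$.

The compression $A'=\Pi_{T^c}A\Pi_{T^c}$ also satisfies (9). We claim that $\|A'\|\le\theta$. Given the claim, $\|\Pi_{T^c}\Gamma\Pi_S\|\le\sqrt\theta$, so

$$
P(S)=\langle\mathbf 1_T,\Gamma\mathbf 1_S\rangle+\langle\mathbf 1_{T^c},\Gamma\mathbf 1_S\rangle
\le\big(\sqrt{Q(T)}+\sqrt\theta\big)\sqrt{P(S)} .
$$

It follows that $P(S)-Q(T)\le2\sqrt\theta=\beta$.

**Proof of the claim.** Suppose $\|A'\|>\theta$. Consider the spectral projections of $A'$ for the intervals $[\theta-j\theta/(2J),\infty)$, $j=0,\dots,J$. Their ranks lie between $1$ and $M\le K^J$. Some consecutive pair $F\preceq F'$ therefore has $\operatorname{rank}F'\le K\operatorname{rank}F$.

The eigenvalues on the ranges of $F$ and $\mathrm{Id}-F'$ differ by at least $\theta/(2J)$. Expanding in an eigenbasis and using (9), we obtain the Frobenius norm bound

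$$
\|(\mathrm{Id}-F')Z_iF\|_{\mathrm F}^2\le(2J/\theta)^2\,\|[A',Z_i]F\|_{\mathrm F}^2\le\delta\operatorname{rank}F .
$$

Put $f_y=Fe_y$ and $f'_y=F'e_y$. Since $FZ_ie_y=\sigma_i(y)f_y$, we have

$$
\sum_y\sum_i\|\sigma_i(y)f_y-FZ_if'_y\|^2\le d\delta\operatorname{rank}F,\qquad \sum_y\|f'_y\|^2\le K\operatorname{rank}F .
$$

Let $\nu(y)=\|f_y\|^2/\operatorname{rank}F$, a probability distribution. By Markov's inequality, with $\nu$-probability at least $1/3$, we have $f_y\ne0$ and

$$
\sum_i\|\sigma_i(y)f_y-FZ_if'_y\|^2\le3d\delta\|f_y\|^2,\qquad \|f'_y\|^2\le3K\|f_y\|^2 .
$$

Call such labels *good*. For a good label, all but at most $12d\delta$ indices satisfy $\|\sigma_i(y)f_y-FZ_if'_y\|\le\|f_y\|/2$, and hence

$$
\sigma_i(y)\,\frac{\langle f_y,Z_if'_y\rangle}{\|f_y\|\,\|f'_y\|}\ge\frac1{\sqrt{12K}} .
$$

Apply Lemma 3 on two copies of the range of $F'$, with

$$
B_i=\begin{pmatrix}0&F'Z_iF'\\F'Z_iF'&0\end{pmatrix},\qquad
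v=\frac1{\sqrt2}\Big(\frac{f_y}{\|f_y\|},\frac{f'_y}{\|f'_y\|}\Big).
$$

The dimension is at most $2M$, so there are at most $N_0$ good labels. But $F\preceq(2/\theta)A'$ gives $\nu(y)\le F_{yy}\le2/(7N_0)$ for every $y$. The good labels thus have mass at most $2/7<1/3$, a contradiction. ∎

#### A.3.3 Large queries

We first record a consequence of Kothari's theorem [11, Theorem 2]. For $t<M\le2^t$, a string promised to lie in a known subset of $\{0,1\}^t$ of size at most $M$ can be identified, with bounded error, using

$$
O\left(\sqrt{\frac{t\log_2M}{1+\log_2(t/\log_2M)}}\right)
$$

quantum queries. Suppose $\sqrt{d\ell}\le t\le d$. Then $t<M$ and

$$
\log M\le2\ell\log(et/\ell), \tag{10}
$$

so the query bound is $O(\sqrt{t\ell})$. If $M>2^t$, then (10) forces $t=O(\ell)$, and reading the whole string achieves the same bound.

Checking the proposed string by Grover search decides membership in the subset with $O(\sqrt t)$ further queries. The acceptance probability of a $j$-query algorithm is a polynomial of degree at most $2j$ [2]. After repetition, the indicator of the subset is therefore uniformly within $\beta/6$ of a polynomial of degree at most $C_\beta\sqrt{t\ell}$.

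Now put $t=\min\{d,\lfloor c_\beta k^2/\ell\rfloor\}$, with $c_\beta$ small enough that this degree is at most $k$. If $t<\sqrt{d\ell}$, then $\sqrt{d\ell}\le C_\beta d\ell^2/k^2$, and Lemma 4 proves the theorem. Otherwise, with $\beta'=\beta/3$, every tuple $B$ of $t$ coordinates satisfies

$$
Q(Y_B\in S_B)\ge P(S)-\beta'. \tag{11}
$$

If $t=d$, take $T=S$.

In the remaining case, set

$$
\rho=\frac{d\ell}{t},\qquad A_0=2+2\log\frac1{\beta'},\qquad
T=\Big\{y:Q(y)>\frac{\beta'}{M}\,e^{-(1+4A_0)H(\rho)}\Big\}.
$$

We have $\ell\le\rho\le d$ and $\rho\le C_\beta d\ell^2/k^2$, so $T$ has the required size. Let $B=(i_1,\dots,i_t)$ have i.i.d. uniform entries, and let $\nu$ be the restriction of $Q$ to $T^c$. By (11), it suffices to prove

$$
\mathbb E_B\,\nu(Y_B\in S_B)\le2\beta'. \tag{12}
$$

Let $\nu_j$ be the $\nu$-mass of the labels that agree with $Y$ on $i_1,\dots,i_j$. Since $|S_B|\le M$, the event $\{Y_B\in S_B,\ \nu_t\le\beta'/M\}$ has mass at most $\beta'$. We show that $\{\nu_t>\beta'/M\}$ also has mass at most $\beta'$.

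Condition on the first $j$ indices and their values, and suppose $\nu_j>\beta'/M$. The conditional law of $Y$ has entropy at least $(1+4A_0)H(\rho)$. Let $p_i\le1/2$ be the conditional probability of the less likely value of $Y_i$, and let $h_2$ be binary entropy in nats. Subadditivity gives $\sum_ih_2(p_i)\ge(1+4A_0)H(\rho)$.

Since $h_2(p)\le2p\log(1/p)$ for $p\le1/2$, the indices with $p_i<\rho/(ed)$ contribute at most $H(\rho)$ to this sum. Put $\vartheta=1/\log(ed/\rho)\le1$. Every other index has $\vartheta\log(1/p_i)\le1$, and hence $p_i(1-p_i^\vartheta)\ge\vartheta h_2(p_i)/4$. The conditional mean of $(\nu_{j+1}/\nu_j)^\vartheta$ is therefore

$$
\frac1d\sum_i\big(p_i^{1+\vartheta}+(1-p_i)^{1+\vartheta}\big)
\le1-\frac{A_0\vartheta H(\rho)}{d}=1-\frac{A_0\ell}{t}.
$$

The sequence $\nu_j$ is nonincreasing, so iteration bounds the integral of $\nu_t^\vartheta\,\mathbf 1\{\nu_t>\beta'/M\}$ by $e^{-A_0\ell}$. By (10), $M^\vartheta\le e^{2\ell}$. Markov's inequality now bounds the mass of $\{\nu_t>\beta'/M\}$ by

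$$
(M/\beta')^\vartheta e^{-A_0\ell}\le(\beta')^{2\ell-1}\le\beta'.
$$

This proves (12), and with it Theorem 3. ∎
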